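# The Price of Confidence in Lightweight Coresets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Lightweight coresets* preserve every $k$-means cost up to a multiplicative error and an additive error proportional to the variance. The sampling algorithm of Bachem, Lucic and Krause spends $O(\log(1/\delta)/\varepsilon^2)$ points on lowering its failure probability to $\delta$. No existential lower bound can explain this term, because the smallest coreset does not depend on $\delta$. We show that it is the cost of limited computation. If random sparse parity equations have no short strong refutations, then for polynomially related parameters *every* polynomial-time construction needs $\Omega(\log(1/\delta)/\varepsilon^2)$ points. Under the subexponential form of this hypothesis, we determine how size trades against time and confidence. Up to subpolynomial factors, the best size achievable in time $T$, for $\log T$ polynomially below $k/\varepsilon^2$, is
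$$\frac{k}{\varepsilon^2}\left(1+\frac{\log(1/\delta)}{k+\log T}\right).$$
The matching upper bound is unconditional.

## 1 INTRODUCTION

Clustering a massive data set often begins by replacing it with a *coreset*, a small weighted subset on which all candidate solutions are then evaluated. The fastest constructions are randomized and their output is hard to check, so the user has to rely on a bound on the probability of failure.

Bachem, Lucic and Krause [4] introduced *lightweight coresets* together with a two-pass sampling algorithm. For $k$ centers in $\mathbb R^d$ and error $\varepsilon$, it fails with probability at most $\delta$ once it draws
$$O\left(\frac{dk\log k+\log(1/\delta)}{\varepsilon^2}\right)\tag{1}$$
points. The first term measures the richness of the family of clusterings, and terms of this kind are now well understood. The second has a different status. A good sample whose size is independent of $\delta$ exists, and exhaustive search would find it. One may therefore hope that correlated sampling, reweighting or some inspection of the sample removes the second term at little cost. We show that, under a natural hypothesis, even reducing it by a large factor $B$ takes time nearly exponential in $kB$, and that about this much time is enough.

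**Our contributions.** We study coreset size as a function of both the running time and the failure probability. Specifically, we

(i) give an unconditional reduction that turns any construction with too few points for its confidence into a refutation system for random parity equations (Theorem 1),

(ii) deduce that the term $\log(1/\delta)/\varepsilon^2$ in (1) is optimal up to a constant factor among polynomial-time constructions, and that time $2^{(kB)^{1-\beta}}$ still leaves $\Omega(\log(1/\delta)/(B\varepsilon^2))$ (Theorem 2),

(iii) extend the lower bounds to summaries of any form (Theorem 3),

(iv) reduce the term to $O(\log(1/\delta)/(B\varepsilon^2))$ in time essentially $n^{O(kB)}$ on $n$ points (Theorem 4), and

(v) combine the two bounds into the trade-off stated in the abstract (Theorem 5).

The lower bounds are conditional on the hypotheses in Section 3. An unconditional proof would separate P from NP, as we note in Section 7.

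## 2 BACKGROUND AND RELATED WORK

**$k$-means clustering.** Let $\mathcal X\subset\mathbb R^d$ have $n$ points and mean $\mu$. For a set $Q$ of centers, write $\mathrm d(x,Q)=\min_{c\in Q}\|x-c\|$ and $\phi_{\mathcal X}(Q)=\sum_{x\in\mathcal X}\mathrm d(x,Q)^2$. For a set $C$ with weights $w\ge0$, write $\phi_C(Q)=\sum_{x\in C}w(x)\,\mathrm d(x,Q)^2$. Logarithms are natural unless a base is shown.

**Lightweight coresets.** Following [4], $C$ is an *$(\varepsilon,k)$-lightweight coreset* of $\mathcal X$ if every nonempty $Q$ with $|Q|\le k$ satisfies
$$|\phi_{\mathcal X}(Q)-\phi_C(Q)|\le\frac\varepsilon2\phi_{\mathcal X}(Q)+\frac\varepsilon2\phi_{\mathcal X}(\{\mu\}).\tag{2}$$
The algorithm of [4], denoted by LWCS, draws $m$ independent points from
$$q(x)=\frac1{2n}+\frac{\|x-\mu\|^2}{2\phi_{\mathcal X}(\{\mu\})}$$
and gives each the weight $1/(mq(x))$. Traditional coresets satisfy (2) without its last term, so our lower bounds apply to them too.

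**Size of coresets.** Chaining gives dimension-free bounds for coresets [5, 9] and for learning $k$-means [7]. The optimal size of traditional coresets is $\tilde\Theta(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$, with the last gap closed by Hu et al. [19]. The lower bounds in this line of work exhibit data sets with no small coreset, and so cannot involve $\delta$.

**Failure probability.** The closest earlier work is by Cohen-Addad, Saulpic and Schwiegelshohn [10]. They observe that the known randomized constructions grow with $\log(1/\delta)$, and they remove this dependence in time exponential in $\varepsilon^{-O(1)}k\log^3k$. Verifying a given coreset is coNP-hard for very small $\varepsilon$ [25], but this does not prevent an algorithm from producing correct ones. Ghazi et al. [15] prove computational hardness for coresets that must be differentially private. We know of no published lower bound on the dependence on $\delta$ for general efficient constructions.

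**Refuting random constraints.** Feige [12] introduced the hardness of refuting random formulas as a source of lower bounds. Parity equations of arity $t$ in $N$ variables, with random right-hand sides, can be strongly refuted in time $N^{O(r)}$ once there are $\tilde O(N)(N/r)^{t/2-1}$ of them [17]. Sum-of-squares proofs cannot do substantially better [21]. The known nondeterministic refutations below this threshold [13, 17] lower the exponent $t/2$ by less than $1/2$, and certify only that a vanishing fraction of the constraints is violated. See [22, Appendix B] for a recent survey.

**Other related work.** Rudich [24] proposed average-case hardness against nondeterministic circuits. Nondeterministic assumptions have since been used to rule out deterministic algorithms for range avoidance, another search problem that sampling solves easily [8, 20, 22, 23]. These results suggested our choice of hypothesis. Two further ideas come from earlier work. Drucker [11] converts compression algorithms into comparisons of samplable distributions. The principle that a bit about a $\rho$-correlated copy of a random string carries only $\rho^2$ bits about the string goes back to Ahlswede and Gács [1], and is used for communication lower bounds in [18].

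## 3 CONSTRUCTIONS AND REFUTATIONS

We first fix the computational model.

DEFINITION 1 (CONSTRUCTION). *An $(\varepsilon,k,\delta)$-construction of size $m$ and time $T$ for a class of data sets is a randomized Boolean circuit with at most $T$ gates. On every $\mathcal X$ in the class, it outputs at most $m$ points of $\mathcal X$ with nonnegative rational weights. With probability at least $1-\delta$, these form an $(\varepsilon,k)$-lightweight coreset of $\mathcal X$.*

Circuits simulate algorithms with polynomial overhead. A construction may read the whole data set and choose its points and weights in any way. Section 6 drops the requirement that they be data points.

One obstacle is independent of $T$ and $\delta$. The following example is essentially that of [5, 9].

PROPOSITION 1. *For $\varepsilon\le1/4$, there is a set of $n=\Theta(k/\varepsilon^2)$ points in $\{0,1\}^{n+1}$ such that no weighted subset of at most $n/2$ points is an $(\varepsilon,k)$-lightweight coreset.*

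PROOF. Let $B=\lfloor1/(16\varepsilon^2)\rfloor$, $n=kB$ and $\mathcal X=\{e_1,\dots,e_n\}$. Split the points omitted by $C$ into $k$ groups of at most $B$ points. For each group, take $B^{-1/2}$ times its sum and complete it to a unit vector along an extra axis $e_0$. These centers $Q$ satisfy $\phi_C(Q)=\phi_C(\{e_0\})$. If $|C|\le n/2$, then $\phi_{\mathcal X}(\{e_0\})-\phi_{\mathcal X}(Q)\ge n/\sqrt B\ge4\varepsilon n$, while (2) permits a total error of at most $3\varepsilon n$. □

We now turn to the source of hardness. A *$(t,N,\ell)$-system* consists of a list $H=(S_1,\dots,S_\ell)$ of distinct $t$-subsets of $[N]$ and right-hand sides $z\in\{\pm1\}^\ell$. For an assignment $a\in\{\pm1\}^N$, let $\operatorname{sat}(z,a)$ be the fraction of indices $i$ with $\prod_{v\in S_i}a_v=z_i$. If $\ell\gg N$ and $z$ is random, then with high probability $\operatorname{sat}(z,a)$ is close to $1/2$ for all $a$. The question is whether this has a short proof.

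DEFINITION 2 (REFUTER). *A $(t,N,\ell)$-refuter is a nondeterministic circuit with input $(H,z)$. It accepts no system with $\max_a\operatorname{sat}(z,a)\ge3/4$. For every $H$, it accepts at least half of all $z$.*

HYPOTHESIS 1. *For every $K\ge1$ there is $t\ge3$ such that, for every polynomial $p$ and all large $N$, no $(t,N,\ell)$-refuter with $\ell\le N^K$ has size at most $p(N)$.*

HYPOTHESIS 2. *For every $K\ge1$ and $\beta\in(0,1)$ there is $t\ge3$ such that, for all large $N$, no $(t,N,\ell)$-refuter with $\ell\le N^K$ has size at most $2^{N^{1-\beta}}$.*

These are nondeterministic analogues of Feige's hypothesis. Since a refuter must handle every $H$, they follow from the corresponding statements for random $H$. The known methods need about $N^{t/2}$ equations for polynomial size, whereas Hypothesis 1 only asks that the exponent be unbounded in $t$. With $N^K$ equations they take time roughly $\exp(N^{1-(2K-2)/(t-2)})$, in agreement with Hypothesis 2.

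## 4 CONSTRUCTION OF HARD DATA SETS

Fix $t\ge3$ and integers $k\ge2$ and $B\ge1$. Let $N=(k-1)B$ and fix $H$. We work in $\mathbb R^{2N+1}$ with standard basis $e_0$ and $e_{v,b}$, for $v\in[N]$ and $b\in\{\pm1\}$.

**Data points.** For $i\in[\ell]$ and $\pi\in\{\pm1\}^{S_i}$, let $x_{i,\pi}=\sum_{v\in S_i}e_{v,\pi_v}$. Right-hand sides $y\in\{\pm1\}^\ell$ define the data set
$$\mathcal X(y)=\Big\{x_{i,\pi}:\ i\in[\ell],\ \prod_{v\in S_i}\pi_v=y_i\Big\},$$
which has $2^{t-1}\ell$ points of squared norm $t$.

**Centers.** Partition $[N]$ into blocks $V_1,\dots,V_{k-1}$ of size $B$ and let $\lambda=B^{-1/2}$. For an assignment $a$, define
$$c_j=e_0+\lambda\sum_{v\in V_j}e_{v,-a_v}\quad(1\le j<k),\qquad c_0=\sqrt{2-2\lambda}\;e_0.$$
Let $Q_a=\{c_1,\dots,c_{k-1}\}$ and $Q_a^+=Q_a\cup\{c_0\}$. We have $\|x_{i,\pi}-c_0\|^2=t+2-2\lambda$ and, for $j\ge1$,
$$\|x_{i,\pi}-c_j\|^2=t+2-2\lambda\,\big|\{v\in S_i\cap V_j:\pi_v\ne a_v\}\big|.$$
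Adding $c_0$ therefore helps a point exactly when its pattern agrees with $a$:
$$\mathrm d(x_{i,\pi},Q_a)^2-\mathrm d(x_{i,\pi},Q_a^+)^2=2\lambda\cdot\mathbf 1[\pi=a|_{S_i}].\tag{3}$$

**Counting satisfied equations.** For a weighted set $C$, let
$$D(C,a)=\frac{\phi_C(Q_a)-\phi_C(Q_a^+)}{2\lambda\ell}.$$
By (3), $D(\mathcal X(y),a)=\operatorname{sat}(y,a)$. On $\mathcal X=\mathcal X(y)$ both costs are at most $(t+2)|\mathcal X|$, and $\phi_{\mathcal X}(\{\mu\})\le t|\mathcal X|$. Thus (2) permits an error of at most $\varepsilon(t+1)|\mathcal X|$ in each cost. Every lightweight coreset $C$ of $\mathcal X(y)$ consequently satisfies
$$|D(C,a)-\operatorname{sat}(y,a)|\le\theta:=A\varepsilon\sqrt B,\qquad\text{where }A=(t+1)2^{t-1}.\tag{4}$$

## 5 ANALYSIS

Our main technical result is the following reduction, which uses no hypothesis.

**Theorem 1.** *For every $t\ge3$ there is $c_t>0$ with the following property. Let $k\ge2$ and $B\ge1$ be integers, let $B\varepsilon^2\le c_t$ and $0<\delta\le e^{-40}$, and put*
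$$N=(k-1)B,\qquad M=\frac{\log(1/\delta)}{B\varepsilon^2}.$$
*Suppose there is an $(\varepsilon,k,\delta)$-construction of size $m\le c_tM$ and time $T$ for sets of at most $M$ points in $\{0,1\}^{2N+1}$. Then, for some $\ell\le M$, there is a $(t,N,\ell)$-refuter of size $(T+M+N)^{O(1)}$.*

PROOF. To refute $z$, we add noise until only a correlation $\rho\approx\theta$ remains, and summarize the resulting data set. We then compare the probability of this summary with its probability under pure noise. For random $z$ the ratio is small because the summary is short. If $z$ has a good assignment, the ratio is of order at least $1/\delta$ because the summary is reliable. A prover can certify the first case.

Let $L=\log(1/\delta)\ge40$, and take $c_t$ small enough that $64\theta\le1$. Let $\rho$ be the power of two in $[32\theta,64\theta)$ and let $\ell=\lceil128L/\rho^2\rceil$. Then
$$e^{-\rho^2\ell/128}\le\delta,\qquad \frac{M}{32A^2}\le\ell\le\frac M{4A^2}.\tag{5}$$
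In particular, $|\mathcal X(y)|\le M$.

We first encode the coreset. Writing each weight to precision $\rho$ would lose a logarithmic factor, which randomized rounding avoids.

**Lemma 1.** *If $c_t$ is small enough, a randomized circuit of size $(T+M+N)^{O(1)}$ maps $(H,y)$ to a summary $\sigma$ such that, for every $H$,*

(a) *$\sigma$ takes at most $2^{\ell/1000}$ values, and*

(b) *there is a function $\hat D$ with $\Pr\big[|\hat D(\sigma,a)-\operatorname{sat}(y,a)|>\rho/16\big]\le3\delta$ for all $y$ and $a$.*

PROOF. Run the construction on $\mathcal X(y)$ and view its output as a vector $w$ indexed by the $2^t\ell$ pairs $(i,\pi)$. Round each entry down to a multiple of $\rho/64$. Then round each entry to a neighboring integer, independently and without bias. Let $\sigma$ be the result if its entries sum to at most $W=2^{t+1}\ell$, and zero otherwise.

A vector with $j$ positive entries is determined by its support and its $j$ partial sums. The number of possible values is hence at most
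$$\sum_{j\le m}\binom Wj^2\le(eW/m)^{2m}.$$
By (5), $m/\ell\le32A^2c_t$. For small $c_t$ this gives (a), and also $m\le\ell/16$.

Define $\hat D(\sigma,a)=\frac1\ell\sum_i\sigma(i,a|_{S_i})$. Suppose that the construction succeeds. Applying (2) to $Q=\{0\}$ bounds the total weight by $2^t\ell$, so the rounded entries sum to at most $W$. By (3) and (4), $\hat D(w,a)$ is within $\rho/32$ of $\operatorname{sat}(y,a)$. The first rounding changes it by at most $\rho/64$. By Hoeffding's inequality, the second changes it by more than $\rho/64$ with probability at most
$$2\exp\left(-\frac{2(\rho\ell/64)^2}{m}\right)\le2e^{-\rho^2\ell/128}\le2\delta.$$
Adding the failure probability of the construction proves (b). □

Fix $H$. Let $P_z$ be the law of $\sigma$ when $y$ is obtained by flipping each coordinate of $z$ independently with probability $(1-\rho)/2$. Let $P_*$ be its law when $y$ is uniform. Since $\rho$ is a power of two, both laws are sampled exactly by circuits of size $(T+M+N)^{O(1)}$. Put
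$$R_z(\sigma)=\frac{P_z(\sigma)}{P_*(\sigma)},\qquad\Delta=\lceil L/2\rceil.$$

**Lemma 2.** *For at least half of all $z$, we have $\Pr_{\sigma\sim P_z}[R_z(\sigma)\le2^\Delta]\ge0.9$.*

PROOF. Let $f_\sigma(y)\in[0,1]$ be the probability of the summary $\sigma$ on input $y$. Then $P_*(\sigma)=\mathbb Ef_\sigma$ and $P_z(\sigma)=(\mathsf T_\rho f_\sigma)(z)$, where $\mathsf T_\rho$ is the noise operator on the uniform cube. Bonami's inequality [6] states that $\|\mathsf T_\rho f\|_2\le\|f\|_{1+\rho^2}$. Since $f_\sigma^{1+\rho^2}\le f_\sigma$, it gives
$$\mathbb E_z\big[P_z(\sigma)^2\big]\le P_*(\sigma)^{2/(1+\rho^2)}.$$
Summing over the support of $P_*$, and using concavity and Lemma 1(a), we obtain
$$\mathbb E_z\,\mathbb E_{\sigma\sim P_z}R_z(\sigma)\le\sum_\sigma P_*(\sigma)^{\frac{1-\rho^2}{1+\rho^2}}\le\big(2^{\ell/1000}\big)^{\frac{2\rho^2}{1+\rho^2}}\le2^{0.26L}.$$
The last step uses $\rho^2\ell\le128L+1$. Two applications of Markov's inequality show that, for at least half of all $z$, we have $R_z(\sigma)\le20\cdot2^{0.26L}\le2^\Delta$ with probability at least $0.9$. □

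**Lemma 3.** *If $\operatorname{sat}(z,a)\ge3/4$ for some $a$, then $\Pr_{\sigma\sim P_z}[R_z(\sigma)\le2^{\Delta+20}]\le0.1$.*

PROOF. The mean of $\operatorname{sat}(y,a)$ is $1/2$ for uniform $y$, and at least $1/2+\rho/4$ for a noisy copy $y$ of $z$. In both cases, a deviation of $\rho/16$ in a given direction has probability at most $e^{-\rho^2\ell/128}\le\delta$. Consider the event
$$E=\{\sigma:\hat D(\sigma,a)\ge1/2+\rho/8\}.$$
By Lemma 1(b), $P_*(E)\le4\delta$ and $P_z(E^c)\le4\delta$. The probability in the lemma is therefore at most
$$P_z(E^c)+2^{\Delta+20}P_*(E)\le2^{L/2+24}e^{-L}\le0.1.\qquad\square$$

To tell these cases apart, we use a standard fact [3, 16]. If a promise problem has a constant-round private-coin interactive proof with a polynomial-time verifier, completeness $2/3$ and soundness $1/3$, then it has an Arthur–Merlin protocol. After amplification the coins can be fixed, so it has nondeterministic circuits of polynomial size. The protocol below combines the lower bound protocol for set sizes of [16] with the upper bound protocol of [2, 14].

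**Lemma 4.** *Given circuits that sample distributions $P$ and $P'$, and $\Delta$ in unary, nondeterministic circuits of polynomial size can*

- *accept whenever $\Pr_{\sigma\sim P}[P(\sigma)\le2^\Delta P'(\sigma)]\ge0.9$, and*
- *reject whenever $\Pr_{\sigma\sim P}[P(\sigma)\le2^{\Delta+20}P'(\sigma)]\le0.1$.*

PROOF. Pad both circuits to use $b$ random bits, of which at least $\Delta+6$ are ignored. Let $U_\sigma$ and $U'_\sigma$ be the sets of seeds on which they output $\sigma$. The protocol is as follows.

1. The verifier draws a secret seed $r$ and sends the output $\sigma$ of the first circuit.
2. The prover sends an integer $j\in[\Delta+6,b]$. Let $j'=j-\Delta-5$.
3. The verifier draws pairwise independent hash functions $h$ and $h'$, with $j+4$ and $j'$ output bits. It sends $h$, $h'$ and $h(r)$.
4. The prover must return $r$, together with some $r'\in U'_\sigma$ such that $h'(r')=0$.

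Suppose that $|U_\sigma|\le2^\Delta|U'_\sigma|$ and that the prover sends $j=\lceil\log_2|U_\sigma|\rceil$. The value $h(r)$ identifies $r$ within $U_\sigma$ except with probability $1/16$. As $|U'_\sigma|\ge16\cdot2^{j'}$, Chebyshev's inequality shows that $r'$ exists except with probability $1/16$. The completeness is at least $0.9-1/8>2/3$.

Suppose instead that $|U_\sigma|>2^{\Delta+20}|U'_\sigma|$. Given $\sigma$, the seed $r$ is uniform on $U_\sigma$, and the prover learns only $j+4$ more bits about it. If $2^{j+8}\le|U_\sigma|$, it recovers $r$ with probability at most $1/16$. Otherwise $|U'_\sigma|<2^{j'-7}$, and $r'$ exists with probability at most $2^{-7}$. The soundness error is at most $0.1+1/16<1/3$. □

On input $(H,z)$, the refuter writes down the circuits for $P_z$ and $P_*$ and applies Lemma 4. By Lemma 2 it accepts at least half of all $z$ for each $H$. By Lemma 3 it rejects whenever $\max_a\operatorname{sat}(z,a)\ge3/4$. This proves Theorem 1. □

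The lower bound follows by choosing the arity.

**Theorem 2.** *Assume Hypothesis 2. For all $K\ge1$ and $\beta\in(0,1)$ there is $c>0$ such that the following holds whenever $k\ge2$, $B\ge1$ and $kB$ is large enough. Let $B\varepsilon^2\le c$, $\delta\le e^{-40}$ and $M=\log(1/\delta)/(B\varepsilon^2)\le(kB)^K$. Every $(\varepsilon,k,\delta)$-construction of time at most $2^{(kB)^{1-\beta}}$ for sets of at most $M$ points in $\{0,1\}^{2(k-1)B+1}$ has size*
$$m>c\,\frac{\log(1/\delta)}{B\varepsilon^2}.$$
*Under Hypothesis 1, the same holds for time bounded by any fixed polynomial in $kB$, with $c$ depending only on $K$.*

PROOF. We have $N=(k-1)B\ge kB/2$, so $M\le N^{2K}$. Take $t$ from Hypothesis 2 for the parameters $2K$ and $\beta/2$, and let $c=c_t$. By Theorem 1, a construction of size at most $cM$ yields a refuter of size $2^{O(N^{1-\beta})}$. For large $N$ this is below $2^{N^{1-\beta/2}}$, a contradiction. In the polynomial case the refuter has size $N^{O(1)}$, which contradicts Hypothesis 1 in the same way. □

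With $B=1$, polynomial-time constructions need $\Omega(\log(1/\delta)/\varepsilon^2)$ points in dimension $2k-1$, provided that this quantity is polynomial in $k$ and $\varepsilon$ is below a suitable constant. In this range, LWCS is optimal up to a constant factor whenever the second term of (1) dominates.

Two centers already give almost the same bound. For any fixed $\gamma\in(0,2)$, taking $k=2$ and $B=\lceil\varepsilon^{-\gamma}\rceil$ gives $\Omega(\log(1/\delta)/\varepsilon^{2-\gamma})$ whenever $\log(1/\delta)$ is polynomial in $1/\varepsilon$.

## 6 EXTENSION TO ARBITRARY SUMMARIES

The form of the output was used only in Lemma 1, and the refuter never evaluates $\hat D$. This allows much more general summaries. Call a bit string a *sketch* of $\mathcal X$ if a fixed decoder, of arbitrary complexity, recovers from it cost estimates that satisfy (2).

**Theorem 3.** *Theorems 1 and 2 hold for constructions that output sketches, with size measured in bits. They also hold for nonnegatively weighted sets of arbitrary rational points, with the size threshold divided by $O(N\log(MN))$.*

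PROOF. A sketch of at most $\ell/1000$ bits satisfies both parts of Lemma 1, by the argument for (4). For a weighted set of arbitrary points, expanding the squares gives
$$D(C,a)=\frac1\ell\sum_{x\in C}\max\Big\{0,\ w(x)+\sqrt B\min_{1\le j<k}\big\langle w(x)x,\ c_0-c_j\big\rangle\Big\}.$$
Suppose that $C$ is a lightweight coreset. Sending a single center to infinity in (2) gives $\sum_xw(x)\le2M$, and $Q=\{0\}$ gives $\sum_xw(x)\|x\|^2\le2tM$. Hence $\|w(x)x\|\le2\sqrt tM$ for all $x\in C$. Outputs that violate these bounds are replaced by a default string.

Round $w(x)$ and the coordinates of $w(x)x$ to a grid whose spacing is a small constant times $\rho/N$. As $\|c_0-c_j\|\le3$, $B\le N$ and $m\le\ell$, this changes $D(C,a)$ by at most $\rho/32$. Since $\rho^{-2}\le M$, the rounded values occupy $O(mN\log(MN))$ bits, and Lemma 1 follows again. □

For polynomial time, the loss in the second statement can be made an arbitrarily small power of $k$. Indeed, a coreset for $k$ centers is also one for $\lceil k^\gamma\rceil$ centers, for any fixed $\gamma\in(0,1)$.

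## 7 SMALLER CORESETS BY PARTIAL VALIDATION

We now show that the factor $1/B$ in Theorem 2 can be gained. The idea is to test the output of LWCS *accurately* on a *coarse* net of clusterings. An error can then escape detection only through the difference between a clustering and its net point. This difference is bounded by $B^{-1/2}$, which multiplies the exponent in Hoeffding's inequality by $B$.

**Normalization.** Let $n\ge2$. Translate and scale so that $\mu=0$ and $\phi_{\mathcal X}(\{0\})=n$. Append a zero coordinate to the data and allow centers in $\mathbb R^{d+1}$. With $r_Q=\mathrm d(0,Q)$, define
$$g_Q(x)=\frac{\mathrm d(x,Q)^2}{(1+\|x\|^2)(1+r_Q^2)}.$$
Since $\mathrm d(x,Q)\le\|x\|+r_Q$, we have $0\le g_Q\le1$. For a sample $x_1,\dots,x_m$ from $q$, let $\nu(f)=\frac1m\sum_if(x_i)-\mathbb E_qf$. Here $q(x)=(1+\|x\|^2)/(2n)$, so the output $C$ of LWCS satisfies
$$|\phi_C(Q)-\phi_{\mathcal X}(Q)|=2n(1+r_Q^2)\,|\nu(g_Q)|\le6\big(n+\phi_{\mathcal X}(Q)\big)\,|\nu(g_Q)|.\tag{6}$$
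As in [4], the inequality follows by summing $r_Q^2\le2\|x\|^2+2\,\mathrm d(x,Q)^2$ over $\mathcal X$.

**The net.** For $\eta\in(0,1]$, let $\zeta=\eta/17$. Start from $v=0$ and take at most $\zeta^{-2}$ steps, each of which adds $\pm\zeta x/\|x\|$ for a nonzero $x\in\mathcal X$ and projects onto the unit ball. Complete $v$ to a unit vector using the extra coordinate, and scale it by a multiple of $\zeta$ in $[0,3\sqrt n/\zeta]$. Let $\mathcal Q_\eta$ consist of all nonempty sets of at most $k$ centers obtained in this way. Then $\log|\mathcal Q_\eta|=O(k\eta^{-2}\log n)$.

---
**Algorithm 1** Lightweight sampling with partial validation

**Require:** $\mathcal X$, $k$, $\varepsilon$, $\delta$, sample size $m$, effort $B\ge1$

1. Set $\eta\leftarrow B^{-1/2}$ and $\xi\leftarrow\varepsilon/60$.
2. Draw $C$ by LWCS with $m$ samples.
3. If $|\nu(g_Q)|\le3\xi$ for all $Q\in\mathcal Q_\eta$, **return** $C$.
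4. If $\lceil\log_2(4/\delta)\rceil$ attempts have been made, **return** $C$. Otherwise go to step 2.

---

**Theorem 4.** *Let $\varepsilon,\delta\in(0,1)$ and $B\ge1$. There is an absolute constant $c'$ such that, if*
$$m\ge\frac{c'}{\varepsilon^2}\left(k\log n\,\log^2\frac2\varepsilon+\frac{\log(1/\delta)}{B}\right),$$
*then Algorithm 1 returns an $(\varepsilon,k)$-lightweight coreset with probability at least $1-\delta$. Its running time is $n^{O(kB)}$ times a polynomial in $m$, $\log(1/\delta)$ and the input length. For $B=1$, one run of LWCS without validation suffices.*

PROOF. We check that $\mathcal Q_\eta$ is a net and then chain from scale $\eta$ downwards. Such nets and chaining arguments are standard [5, 7, 9]. Validation is what lets us omit the coarse scales.

**Lemma 5.** *For every nonempty $Q$ with $|Q|\le k$ there is $Q^\eta\in\mathcal Q_\eta$ with $|g_Q-g_{Q^\eta}|\le\eta$ on $\mathcal X$.*

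PROOF. Write $r=r_Q$ and note that $\|x\|\le\sqrt n$ on $\mathcal X$. If $r>\sqrt n/\zeta$, then $(1+\|x\|^2)g_Q(x)\in[1-3\zeta,1+3\zeta]$. Any singleton in the net of norm greater than $\sqrt n/\zeta$ then approximates $g_Q$ to within $6\zeta$.

Otherwise, discard the centers of norm greater than $r+2\sqrt n$, which serve no point. Write a remaining center as $c=Ru$ with $\|u\|=1$. While some $x$ has $|\langle u-v,x\rangle|>\zeta\|x\|$, a step along $\pm x$ lowers $\|u-v\|^2$ by more than $\zeta^2$. The process thus stops within $\zeta^{-2}$ steps. Let $u'$ be the completed unit vector, round $R$ down to a multiple $R'$ of $\zeta$, and put $\tilde c=R'u'$. Then
$$\big|\|x-\tilde c\|^2-\|x-c\|^2\big|\le2\zeta\,(R+\|x\|+R\|x\|).$$
Let $Q^\eta$ consist of the centers $\tilde c$. If $c$ is nearest to $x$ in $Q$, or $\tilde c$ is nearest to $x$ in $Q^\eta$, then $R\le1+r+2\|x\|$. It follows that
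$$|\mathrm d(x,Q)^2-\mathrm d(x,Q^\eta)^2|\le16\zeta(1+\|x\|^2)(1+r^2).$$
Moreover, $0\le r^2-r_{Q^\eta}^2\le\zeta(1+r^2)$. As $g_{Q^\eta}\le1$, we conclude that $|g_Q-g_{Q^\eta}|\le17\zeta=\eta$. □

Let $\eta_i=2^{-i}\eta$ and $J=\lceil\log_2(4/\xi)\rceil$. Decompose $g_Q-g_{Q^\eta}$ into the links $g_{Q^{\eta_i}}-g_{Q^{\eta_{i-1}}}$, for $1\le i\le J$, and a remainder bounded by $\xi/4$. At level $i$ there are $\exp(O(k\eta_i^{-2}\log n))$ possible links, each bounded by $3\eta_i$. Apply Hoeffding's inequality and a union bound at level $i$ with failure probability $2^{-i}p$. With probability at least $1-p$,
$$\sup_Q|\nu(g_Q-g_{Q^\eta})|\le\frac\xi2+O\left(J\sqrt{\frac{k\log n}m}+\eta\sqrt{\frac{\log(1/p)}m}\right).\tag{7}$$

First use (7) with $\eta=1$ and $p=1/4$, together with a union bound over $\mathcal Q_1$. For large $c'$, this gives $\sup_Q|\nu(g_Q)|\le2\xi$ with probability at least $1/2$. Hence attempt $j$ is reached with probability at most $2^{1-j}$, and all attempts fail the test with probability at most $\delta/4$. The same argument with $p=\delta/2$, followed by (6), proves the claim for $B=1$.

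Next use (7) with $\eta=B^{-1/2}$ and $p=\delta/4$. Its right-hand side is at most $\xi$. The probability that some attempt is reached and violates this bound is at most $\sum_j2^{1-j}\delta/4=\delta/2$. Outside these failure events, the returned sample has $\sup_Q|\nu(g_Q)|\le4\xi$, and (6) gives (2).

Since $5\xi=\varepsilon/12$ also suffices, the test may be evaluated with additive error $\xi$. The unused probability $\delta/4$ covers sampling from $q$ with finitely many bits. Polynomial precision is therefore enough, and enumerating the net gives the stated running time. □

Each element of the net has a description of $O(kB\log n)$ bits, so for polynomial $B$ step 3 is a single NP query. If P = NP, taking $B=\lceil\log(1/\delta)\rceil$ would remove $\delta$ from the size in polynomial time. This is why Theorem 2 needs a hypothesis.

We can now state the trade-off.

**Theorem 5.** *Assume Hypothesis 2. Fix $\kappa\ge0$, $\alpha,\omega>0$, $0<\tau<\kappa+\alpha$ and $K>\kappa+\alpha+\omega$. As $u\to\infty$, let*
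$$k=1+\lceil u^\kappa\rceil,\qquad\varepsilon^{-2}=u^\alpha,\qquad\log(1/\delta)=u^\omega,\qquad\log T=u^\tau.$$
*For data sets whose cardinality, dimension and bits per coordinate are at most $u^K$, the least size of an $(\varepsilon,k,\delta)$-construction of time $T$ is*
$$\frac k{\varepsilon^2}\left(1+\frac{\log(1/\delta)}{k+\log T}\right)u^{o(1)}.$$

PROOF. Let $\gamma>0$ be small. For the upper bound, use Theorem 4 without validation if $\tau\le\kappa$. If $\tau>\kappa$, use it with $B=\lceil u^{\tau-\kappa-\gamma}\rceil$, which takes time $\exp(O(u^{\tau-\gamma}\log u))\le T$.

For the lower bound, Proposition 1 gives $\Omega(k/\varepsilon^2)$. Now take $B=\lceil u^{\max\{\tau-\kappa,0\}+\gamma}\rceil$. Then $B\varepsilon^2\to0$ and $kB\ge u^{\tau+\gamma}$, so $M$ is polynomial in $kB$. Choose $\beta>0$ with $(\tau+\gamma)(1-\beta)>\tau$. Theorem 2 applies and gives
$$m=\Omega\left(u^{-\gamma}\,\frac k{\varepsilon^2}\cdot\frac{\log(1/\delta)}{k+\log T}\right).$$
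Letting $\gamma\to0$ completes the proof. □

## 8 CONCLUSION

We showed that, if random parity equations are hard to refute, the confidence term of lightweight sampling cannot be improved by more than a constant factor in polynomial time. With more time, it shrinks roughly in proportion to $k/\log T$, and validation on a coarse net achieves this rate. The lower bounds concern polynomially related parameters, their constants depend on the degree of that relation, and they exceed the existential bound only when $\log(1/\delta)$ is large compared with $k+\log T$. It remains open whether synthetic points can improve the trade-off when $B$ is large.
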